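\documentclass{article}

\usepackage{fullpage}
\usepackage[numbers]{natbib}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Property}

\newcommand{\R}{\mathbb{R}}
\newcommand{\rc}{\mathcal{R}}
\newcommand{\states}{\mathcal{S}}
\newcommand{\actions}{\mathcal{A}}
\newcommand{\step}[2]{\stackrel{(#1)}{#2}}

\title{Concave Utility Reinforcement Learning as a Mean-Field Game:\\ a Proof from One Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Concave Utility Reinforcement Learning (CURL) maximizes a concave function of the occupancy measure of a policy. Geist et al.\ showed that its solutions are the Nash equilibria of a Mean-Field Game (MFG), bounded exploitability in terms of suboptimality, and deduced an $O(1/\sqrt{T})$ rate for Fictitious Play (FP). We derive these three results, with the same hypotheses and constants, from one elementary identity that describes averaging a population with its best response. Each result corresponds to a choice of the averaging weight. The proof is self-contained and uses no cocoercivity inequality, no Frank-Wolfe convergence theorem and no case distinction. With one further argument, the identity also improves the rate of the last FP iterate to $O(\ln T/T)$.
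\end{abstract}

\section{Introduction}
\label{sec:introduction}

In Reinforcement Learning (RL), the return of a policy is a linear function of its occupancy measure. Exploration and imitation lead to concave functions of this measure, such as an entropy or a negated divergence. Maximizing such a function is known as Concave Utility Reinforcement Learning (CURL)~\citep{hazan,zhang}.

In a Mean-Field Game (MFG)~\citep{lasry,huang}, the reward of a player depends on the distribution of a population of similar players. \citet{geist} took this reward to be the gradient of the CURL utility. Their main result has a qualitative part, that maximizers and Nash equilibria coincide (their Thms.~1 and~2). It also has a quantitative part, that near-maximizers are near-equilibria and that Fictitious Play (FP) finds them at an explicit rate (their Thm.~3).

We give one short proof of both parts, keeping their theorem numbers. Write $\delta$ for the suboptimality and $\phi$ for the exploitability. Averaging a population $\mu$, with weight $\lambda\geq 0$, and a best response to it, with weight $1$, gives a population $\mu^\lambda$ such that
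\[
    \underbrace{(\lambda+1)\,\delta(\mu^\lambda)}_{\geq 0}
    \;+\; \underbrace{\phi(\mu)-\delta(\mu)}_{\geq 0}
    \;=\; \lambda\,\delta(\mu) + e(\lambda),
\]
where $e(\lambda)$ is the difference between the slopes of a tangent and a chord. Letting $\lambda\to\infty$ shows that maximizers are equilibria. Minimizing over $\lambda$ bounds the exploitability. Taking $\lambda=t/2$ and summing over $t$ gives the rate of FP. The proof is complete at the end of Sec.~\ref{subsec:rate}. Sec.~\ref{subsec:faster} is a complement that improves this rate.

\section{Background and Related Works}
\label{sec:background}

For a finite set $X$, let $\Delta_X$ be the probability simplex over $X$. The dot product is $\langle\cdot,\cdot\rangle$ and the Euclidean norm is $\|\cdot\|$. Fix finite state and action spaces $\states$ and $\actions$, a transition kernel $P$, a discount $\gamma\in(0,1)$ and an initial distribution $\rho_0\in\Delta_\states$. The occupancy measure of a policy $\pi\in\Delta_\actions^\states$ is
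\[
    \mu_\pi(s,a) = (1-\gamma)\sum_{t\geq 0}\gamma^t\Pr(S_t=s,A_t=a\mid S_0\sim\rho_0,\pi).
\]
For $\mu\in\Delta_{\states\times\actions}$, define its state marginal and its inflow by
\[
    \rho(s)=\sum_a\mu(s,a), \qquad
    b_\mu(s) = (1-\gamma)\rho_0(s)+\gamma\sum_{s',a'}P(s|s',a')\mu(s',a').
\]
The set $M=\{\mu\in\Delta_{\states\times\actions}:\rho=b_\mu\}$ is cut out of the simplex by affine equations, so it is compact and convex. The following fact is classical~\citep[Sec.~6.9]{puterman}, and it is all we need about the dynamics.

\begin{prop}
\label{prop:flow}
Every $\mu_\pi$ belongs to $M$. Conversely, if $\mu\in M$ and $\pi(a|s)=\mu(s,a)/\rho(s)$, with $\pi(\cdot|s)$ arbitrary when $\rho(s)=0$, then $\mu_\pi=\mu$.
\end{prop}
\begin{proof}
Separating the term $t=0$ in its definition shows that $\mu_\pi$ solves the equation $\mu(s,a)=\pi(a|s)b_\mu(s)$. Summing over $a$ gives $\mu_\pi\in M$. In the converse, $\mu$ solves the same equation, because $\rho=b_\mu$. Hence $\|\mu-\mu_\pi\|_1=\|b_\mu-b_{\mu_\pi}\|_1\leq\gamma\|\mu-\mu_\pi\|_1$, and $\mu=\mu_\pi$.
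\end{proof}

\subsection{Concave Utility Reinforcement Learning}

Throughout, $F:\Delta_{\states\times\actions}\to\R$ is concave and differentiable. As in~\citep{geist}, differentiability is needed for the game below to be defined. The CURL problem is to maximize $F(\mu_\pi)$ over policies. By Prop.~\ref{prop:flow}, $\pi$ is a maximizer exactly when $\mu_\pi$ is a zero of the \textbf{suboptimality}
\[
    \delta(\mu)=\max_{\mu'\in M}F(\mu')-F(\mu),\qquad \mu\in M.
\]
We use concavity only through the tangent inequality,
\begin{equation}
    F(\mu')-F(\mu)\leq\langle\nabla F(\mu),\mu'-\mu\rangle .
    \label{eq:tangent}
\end{equation}

\subsection{Mean-Field Games}

The potential MFG associated with $F$ has the dynamics above and the reward $\rc(\cdot,\mu)=\nabla F(\mu)$. A player who follows $\pi$ in a population $\mu$ earns $J(\pi,\mu)=\langle\mu_\pi,\rc(\cdot,\mu)\rangle$.

\textbf{Exploitability and Nash equilibrium.} The exploitability of $\pi$ is $\phi(\pi)=\max_{\pi'}J(\pi',\mu_\pi)-J(\pi,\mu_\pi)$, and $\pi$ is a Nash equilibrium when it vanishes. By Prop.~\ref{prop:flow}, and with a slight abuse of notation, $\phi(\pi)=\phi(\mu_\pi)$, where
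\[
    \phi(\mu)=\max_{\nu\in M}\langle\nabla F(\mu),\nu-\mu\rangle,\qquad\mu\in M.
\]
We call any $\nu$ attaining this maximum a \textbf{best response} to $\mu$.

\textbf{Monotonicity.} The game is monotone when $\langle\mu-\mu',\rc(\cdot,\mu)-\rc(\cdot,\mu')\rangle\leq0$ for all $\mu,\mu'$. This says that the derivative of $F$ along every segment is nonincreasing, so it restates the concavity of $F$.

\textbf{Lipschitz reward.} We call the reward $\beta$-Lipschitz when $\|\rc(\cdot,\mu)-\rc(\cdot,\mu')\|\leq\beta\|\mu-\mu'\|$ for all $\mu,\mu'\in M$. In that case we set $C=\beta R^2$, where $R=\max_{\mu,\mu'\in M}\|\mu-\mu'\|$. This assumption is made only where it is stated.

\subsection{Related Works}

\textbf{CURL and MFGs.} Thms.~\ref{thm:general} to~\ref{thm:rate} are due to \citet{geist}, who also identified FP with the Frank-Wolfe (FW) algorithm~\citep{frank} in this setting. Their proofs call on three results: the first-order optimality conditions, the FW convergence theorem, and a cocoercivity inequality~\citep[Lemma~3.5]{bubeck}. The last one concerns functions that are smooth and convex on the whole space, and \citet{drori} showed that it can fail on a convex subset. Our proof never leaves $M$, so this issue does not arise. For second-order MFGs, an $O(1/\sqrt T)$ rate was obtained by \citet{bonnans}, and faster rates by \citet{lavigne}, both with strongly convex running costs.

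\textbf{Frank-Wolfe.} The shortest earlier route that we know is assembled from the FW literature, where $\phi$ is called the FW gap. It has three separate arguments. The optimality conditions give the equivalence. \citet[Thm.~2]{lacoste} bound $\phi$ in terms of $\delta$ by optimizing a step size over $[0,1]$; this splits into the regimes $\delta\leq C/2$ and $\delta>C/2$, each of which must then be compared with the bound of~\citep{geist}. Finally, an induction bounds $\delta$ along the iterates~\citep[Thm.~1]{jaggi}.

Our proof owes its ingredients to this literature. Bounding $\phi$ by a trial step towards the best response is the idea of~\citep{lacoste}. Our identity is a form of the usual one-step FW estimate, written with an exact remainder as in the gap reduction identity of \citet[Prop.~1]{pena}. Weighted telescoping is also standard~\citep{bach,freund}. The simplification consists in indexing the step by an unbounded weight and isolating the nonnegative term $\phi-\delta$, which merges the three arguments and removes the two regimes. The gain over the route just described is thus one of organization. For Thm.~\ref{thm:general} taken alone, it amounts to the textbook first-order argument.

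\textbf{Last iterates.} An $O(1/T)$ bound on the FW gap is known for the best iterate~\citep[Thm.~2]{jaggi}. \citet{harks} obtains it for the last iterate on polytopes, without a potential, but under a coercivity condition and with an instance-dependent constant. We are not aware of an earlier statement of Thm.~\ref{thm:faster}. Its proof borrows the suffix averages that \citet{shamir} used for subgradient descent (see~\citep{liu} for mirror descent). This transfer is suggested by the duality between FW and mirror descent due to \citet{bach}.

\section{Maximizers are Equilibria}
\label{sec:equivalence}

\textbf{General Case.} Maximizing both sides of Eq.~\eqref{eq:tangent} over $\mu'\in M$ gives
\begin{equation}
    0\leq\delta(\mu)\leq\phi(\mu)\qquad\text{for all }\mu\in M.
    \label{eq:easy}
\end{equation}
We write $\psi=\phi-\delta\geq0$. All the bounds in the other direction come from the next identity.

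\begin{prop}
\label{prop:identity}
Let $\nu$ be a best response to $\mu\in M$. For $\lambda\geq0$, let $\mu^\lambda=\frac{\lambda\mu+\nu}{\lambda+1}\in M$. Then
\begin{equation}
    (\lambda+1)\,\delta(\mu^\lambda)+\psi(\mu)=\lambda\,\delta(\mu)+e(\lambda),
    \label{eq:identity}
\end{equation}
where $e(\lambda)\to0$ as $\lambda\to\infty$. If the reward is $\beta$-Lipschitz, then $e(\lambda)\leq\frac{C}{2(\lambda+1)}$.
\end{prop}
\begin{proof}
Let $f(x)=F(\mu+x(\nu-\mu))$ for $x\in[0,1]$, let $\eta=\frac1{\lambda+1}$, and define
\[
    e(\lambda)=f'(0)-\frac{f(\eta)-f(0)}{\eta},
\]
which tends to $0$ with $\eta$. Substituting $f'(0)=\phi(\mu)$ and $f(\eta)-f(0)=\delta(\mu)-\delta(\mu^\lambda)$ gives Eq.~\eqref{eq:identity}. For a $\beta$-Lipschitz reward, Cauchy-Schwarz gives $f'(0)-f'(x)\leq\beta x\|\nu-\mu\|^2\leq Cx$, so
\[
    e(\lambda)=\frac1\eta\int_0^\eta\big(f'(0)-f'(x)\big)\,dx\leq\frac{C\eta}{2}.
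    \qedhere
\]
\end{proof}

\begin{theorem}
\label{thm:general}
A policy maximizes $F(\mu_\pi)$ if and only if it is a Nash equilibrium of the MFG with reward $\nabla F$.
\end{theorem}
\begin{proof}
Let $\mu=\mu_\pi$. If $\phi(\mu)=0$, then $\delta(\mu)=0$ by Eq.~\eqref{eq:easy}. If $\delta(\mu)=0$, then Eq.~\eqref{eq:identity} gives $0\leq\phi(\mu)\leq e(\lambda)$, and we let $\lambda\to\infty$.
\end{proof}

The only fact about decision processes behind this proof is that $K=\{\mu_\pi:\pi\in\Delta_\actions^\states\}$ is compact and convex. Compactness just reflects the continuity of $\pi\mapsto\mu_\pi$. Convexity cannot be avoided, because the theorem implies it. Indeed, take $z$ in the convex hull of $K$, and let $\mu$ maximize $F=-\frac12\|\cdot-z\|^2$ over $K$. The Nash condition reads $\langle z-\mu,\nu-\mu\rangle\leq0$ for all $\nu\in K$. By linearity it holds for $\nu=z$, so $z=\mu\in K$.

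\textbf{Separable Case.} Utilities that are nonlinear only in the state marginal need no separate argument.

\begin{theorem}
\label{thm:special}
Let $F(\mu)=\langle\mu,r\rangle+G(\rho)$, with $r\in\R^{\states\times\actions}$ and $G$ concave and differentiable on $\Delta_\states$. A policy maximizes $F(\mu_\pi)$ if and only if it is a Nash equilibrium of the MFG with reward $r(s,a)+\nabla G(\rho)(s)$.
\end{theorem}
\begin{proof}
Since $\mu\mapsto\rho$ is linear, $F$ is concave and its gradient is the stated reward. Thm.~\ref{thm:general} applies.
\end{proof}

\section{Algorithms}
\label{sec:algorithms}

We consider FP with the step sizes $\eta_t=\frac2{t+1}$ of~\citep[Thm.~3]{geist}. Starting from any $\mu_0\in M$, it picks any best response $\nu_t$ to $\mu_t$ and sets
\begin{equation}
    \mu_{t+1}=(1-\eta_{t+1})\mu_t+\eta_{t+1}\nu_t=\frac{t\mu_t+2\nu_t}{t+2},\qquad t\geq0.
    \label{eq:fp}
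\end{equation}
After $T$ iterations it returns $\pi_T(a|s)=\mu_T(s,a)/\rho_T(s)$, whose occupancy measure is $\mu_T$ by Prop.~\ref{prop:flow}. We abbreviate $\delta_t=\delta(\mu_t)$, $\psi_t=\psi(\mu_t)$ and $w_t=t(t+1)/2$.

\subsection{On Exploitability and Fictitious Play}
\label{subsec:rate}

The left side of Eq.~\eqref{eq:identity} has two nonnegative terms. Each of them yields one half of the next theorem.

\begin{theorem}
\label{thm:rate}
Suppose that the reward is $\beta$-Lipschitz, and let $\mu_*$ maximize $F$ over $M$. Every policy $\pi$ satisfies
\begin{equation}
    \phi(\pi)\leq F(\mu_*)-F(\mu_\pi)+R\sqrt{2\beta\big(F(\mu_*)-F(\mu_\pi)\big)},
    \label{eq:bound}
\end{equation}
and for every $T\geq1$ the output of FP satisfies
\[
    \phi(\pi_T)\leq\frac{2\beta R^2}{\sqrt{T+1}}+\frac{2\beta R^2}{T+1}.
\]
\end{theorem}
\begin{proof}
Dropping the first term of Eq.~\eqref{eq:identity} gives
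\[
    \psi(\mu)\leq\inf_{\lambda>0}\Big(\lambda\,\delta(\mu)+\frac{C}{2\lambda}\Big)=\sqrt{2C\delta(\mu)},
\]
which for $\mu=\mu_\pi$ is Eq.~\eqref{eq:bound}. Next, the update~\eqref{eq:fp} is the average of Prop.~\ref{prop:identity} with $\lambda=t/2$, for which $e(\lambda)\leq C/(t+2)$. Multiplying Eq.~\eqref{eq:identity} by $t+1$ gives
\begin{equation}
    w_{t+1}\delta_{t+1}+(t+1)\psi_t\leq w_t\delta_t+C.
    \label{eq:telescope}
\end{equation}
Drop the second term and sum over $0\leq t<T$. As $w_0=0$, we get $w_T\delta_T\leq CT$, that is, $\delta_T\leq 2C/(T+1)$. Inserting this in Eq.~\eqref{eq:bound} proves the second claim.
\end{proof}

This completes the proof of the theorems of~\citep{geist}.

\subsection{A Faster Rate}
\label{subsec:faster}

The term dropped from Eq.~\eqref{eq:telescope} still carries information. Keeping it shows that the exponent $1/2$ is not optimal, for the same algorithm and under the same hypotheses.

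\begin{theorem}
\label{thm:faster}
Suppose that the reward is $\beta$-Lipschitz. For every $T\geq1$, with $H_T=\sum_{j=1}^T\frac1j\leq1+\ln T$,
\[
    \phi(\pi_T)\leq\frac{\beta R^2\,(4+H_T)}{T+1}.
\]
\end{theorem}
\begin{proof}
For $0\leq k\leq T$, define the suffix weights and the suffix averages
\[
    W_k=\sum_{t=k}^T(t+1)=w_{T+1}-w_k=\frac{(T-k+1)(T+k+2)}2,
    \qquad
    m_k=\frac1{W_k}\sum_{t=k}^T(t+1)\psi_t .
\]
We will bound $m_0$ and then the increments leading to $m_T=\psi_T$. Summing Eq.~\eqref{eq:telescope} over $k\leq t\leq T$ gives
\begin{equation}
    m_k\leq\frac{w_k\delta_k-w_{T+1}\delta_{T+1}}{W_k}+\frac{2C}{T+k+2}.
    \label{eq:suffix}
\end{equation}
In particular, $m_0\leq2C/(T+2)$.

The update~\eqref{eq:fp} can be written $w_{t+1}\mu_{t+1}=w_t\mu_t+(t+1)\nu_t$. Therefore,
\begin{align*}
    w_{T+1}(\delta_k-\delta_{T+1})
    &\step{a}{\leq} w_{T+1}\langle\nabla F(\mu_k),\mu_{T+1}-\mu_k\rangle\\
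    &\step{b}{=}\sum_{t=k}^T(t+1)\langle\nabla F(\mu_k),\nu_t-\mu_k\rangle
    \step{c}{\leq} W_k\,\phi(\mu_k),
\end{align*}
where \emph{(a)} is Eq.~\eqref{eq:tangent}, \emph{(b)} sums the updates from $k$ to $T$, and \emph{(c)} uses $\nu_t\in M$. Subtracting $W_k\delta_k$ from both ends gives $w_k\delta_k-w_{T+1}\delta_{T+1}\leq W_k\psi_k$. So Eq.~\eqref{eq:suffix} implies
\begin{equation}
    m_k-\psi_k\leq\frac{2C}{T+k+2}.
    \label{eq:local}
\end{equation}
For $0\leq k<T$, it follows that
\[
    m_{k+1}-m_k
    \step{a}{=}\frac{(k+1)(m_k-\psi_k)}{W_{k+1}}
    \step{b}{\leq}\frac{4C(k+1)}{(T-k)(T+k+3)(T+k+2)}
    \step{c}{\leq}\frac{C}{(T+1)(T-k)},
\]
where \emph{(a)} rearranges $W_km_k=(k+1)\psi_k+W_{k+1}m_{k+1}$, \emph{(b)} is Eq.~\eqref{eq:local}, and \emph{(c)} uses $(T+k+2)^2\geq4(T+1)(k+1)$. Summing over $k$ yields $\psi_T\leq C(2+H_T)/(T+1)$. It remains to add the bound $\delta_T\leq2C/(T+1)$ from the proof of Thm.~\ref{thm:rate}.
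\end{proof}

\section{Conclusion}

The equivalence between CURL and its potential MFG, the bound on exploitability and the rate of FP all follow from Eq.~\eqref{eq:identity}, by three choices of one weight. The same identity gives an $O(\ln T/T)$ rate for the last iterate. After Prop.~\ref{prop:flow}, the proofs use only that $M$ is compact and convex. They therefore apply to any model whose occupancy measures form such a set, and Thm.~\ref{thm:faster} holds for FW on any compact convex subset of a Euclidean space. We do not know whether its logarithmic factor can be removed with a constant that depends only on $\beta R^2$.

\end{document}
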